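# A Semismooth Newton Method with Inertial Shrinkage Globalization and Dimension-Free Complexity for $l_1$-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milzarek and Ulbrich proved that a globalized semismooth Newton method for nonconvex $l_1$-regularized problems has only stationary accumulation points, and that it converges q-superlinearly under a second order condition. We obtain both conclusions, under the same assumptions, for a matrix-free method that also has a fast worst-case rate. If the objective is bounded below and the Hessian of its smooth part is bounded and Lipschitz continuous, the method finds a point at which the linearized objective can decrease by at most $\varepsilon$ on the unit ball. It needs $O(\varepsilon^{-3/2})$ iterations and, in total, $O(\varepsilon^{-7/4})$ Hessian-vector products and shrinkage operations. The bounds do not depend on the dimension or on the regularization parameter, and no problem constant has to be known. We also show that, if accuracy is measured by the fixed point residual instead, methods built from shrinkage steps, semismooth Newton steps and affine combinations need $\Omega(\varepsilon^{-2})$ steps in the worst case over all dimensions.

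**Key words.** $l_1$ optimization, semismooth Newton method, inertial shrinkage, worst-case complexity, global convergence, superlinear convergence

## 1. Introduction

This paper studies how much work a globalized semismooth Newton method needs for the problem

$$\min_x\ \phi(x):=f(x)+h(x),\qquad h(x):=\mu\|x\|_1, \tag{1.1}$$

where $\mu>0$ and $f$ is a $C^2$ function of $n$ variables that need not be convex. Such problems arise in sparse recovery, where $n$ is large and the Hessian is often accessible only through products with vectors.

Milzarek and Ulbrich [13] combine semismooth Newton steps with a filter, and take a shrinkage step whenever a Newton step is rejected. They show that all accumulation points are stationary [13, Theorem 4.2] and that a second order condition yields q-superlinear convergence [13, Theorem 4.8]. Later work treats more general regularizers, proves convergence of the whole sequence under Kurdyka–Łojasiewicz conditions, and changes or weakens the local assumptions [8, 10, 18, 21, 23]. For general nonconvex $f$, we know of no worst-case bound for these methods that is better than the $O(\varepsilon^{-2})$ bound of the shrinkage iteration. For steepest descent, this exponent is sharp even if the Hessian is Lipschitz continuous [4].

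Smooth problems with Lipschitz continuous Hessian can be solved faster. Newton-CG methods reach a gradient of norm $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations [20], and no dimension-free evaluation bound has a smaller exponent [3]. The number of gradients or Hessian-vector products can be kept to $O(\varepsilon^{-7/4})$, with logarithmic factors in [2, 20] and without them in [11, 12].

For composite and constrained problems, a standard replacement for the gradient norm is the criticality measure [5, 6, 7]

$$\chi(x):=\max_{\|d\|\le1}\ \big\{-\nabla f(x)^Td-h(x+d)+h(x)\big\}. \tag{1.2}$$

The closest results that we know are the following.

- Cubic regularization reaches $\chi\le\varepsilon$ with $O(\varepsilon^{-3/2})$ evaluations [6, 7]. Each iteration approximately solves a nonconvex problem that is again nonsmooth or constrained, and this work is not part of the bound.
- For bound constraints, the barrier method of O'Neill and Wright [17] attains the exponents $3/2$ and $7/4$ for componentwise scaled conditions. Passing from these conditions to $\chi$ costs powers of $n$.
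- The projected Newton-CG method of Xie and Wright [22] attains these exponents too, but allows a dual infeasibility of size $\varepsilon^{3/4}$ at nearly active bounds. Zhu [24] treats (1.1) with a weakened notion of approximate stationarity.

The last three papers also give second order guarantees, which we do not consider.

Our main result is that one method has all of the following properties, under the standing assumptions of section 3.

1. Every accumulation point is stationary (Theorem 4.2).
2. If the Hessian is Lipschitz continuous, a point with $\chi\le\varepsilon$ is found within $O(\varepsilon^{-3/2})$ iterations and $O(\varepsilon^{-7/4})$ Hessian-vector products and shrinkage operations. All inner work is counted, and the constants do not depend on $n$ or $\mu$. The method also adapts to Hölder continuous Hessians (Theorem 4.4 and Corollary 4.5).
3. Under the second order condition of [13], only Newton steps are eventually taken, and convergence is q-superlinear (Theorem 4.7).

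To our knowledge, item 2 is the first dimension-free bound with exponent below 2 on the total number of such operations needed to reach $\chi\le\varepsilon$ for nonconvex $f$. Near the kinks of $h$, $\chi$ can be much smaller than the fixed point residual used in [13]. Theorem 5.1 shows that the exponent 2 cannot be lowered for that residual within a class of methods containing both ours and that of [13].

### 1.1. Overview of the method

When a Newton step is rejected, we apply shrinkage steps with undamped momentum to the quadratic model of $\phi$. An energy inequality shows that the model decreases substantially if these steps become long. If they remain short, the average of the inner iterates is nearly critical.

Undamped momentum with averaging is due to Marumo and Takeda [12] in the smooth case, following Li and Lin [11]. Inertial proximal steps appear in [16], and the undamped recursion resembles time-stepping schemes for impact problems [19]. The term $h$ causes a new difficulty: an average of subgradients is not a subgradient at the averaged point. As in bundle methods [9], we regard it as an approximate subgradient. We show that its error is quadratic in the length of the inner trajectory, with a constant independent of $n$ and $\mu$. It is therefore of the same order as the Taylor error of the gradient.

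### 1.2. Organization and notation

Section 2 compares the two measures of stationarity. Section 3 develops the algorithm, section 4 contains its analysis, and section 5 proves the lower bound.

We write $g=\nabla f$ and $H=\nabla^2f$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\partial$ denotes the convex subdifferential. The shrinkage operator $S_{t\mu}$ is the proximal map of $th$. It is nonexpansive, and

$$y=S_{t\mu}(z)\iff (z-y)/t\in\partial h(y). \tag{1.3}$$

## 2. Optimality Conditions

A point $x$ is stationary if $-g(x)\in\partial h(x)$. For any $t>0$, this is equivalent to the vanishing of the residual

$$F_t(x):=t^{-1}\big[x-S_{t\mu}(x-tg(x))\big].$$

The $i$th component of $F_t(x)$ is the projection of $x_i/t$ onto $[g_i(x)-\mu,\ g_i(x)+\mu]$. We fix $\tau>0$ and write $F:=F_\tau$. Since $\|F_t(x)\|$ is nonincreasing and $t\|F_t(x)\|$ is nondecreasing in $t$ [1, Theorem 10.9],

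$$\min\{t,\tau\}\|F(x)\|\le t\|F_t(x)\|\le\max\{t,\tau\}\|F(x)\|. \tag{2.1}$$

**Lemma 2.1.** *Let $u=x-\tau F(x)$.*

*(i) We have $F(x)-g(x)\in\partial h(u)$ and $g(x)^T(u-x)+h(u)-h(x)\le-\tau\|F(x)\|^2$.*

*(ii) For every $\xi\in\partial h(x)$,*
$$\min\{\|F(x)\|,\ \tau\|F(x)\|^2\}\le\chi(x)\le\|g(x)+\xi\|.$$
*In particular, $\chi(x)=0$ if and only if $x$ is stationary.*

*(iii) Let $\chi(x)<\theta\le1$, and suppose that every index satisfies $|x_i|\ge\theta$ or $|g_i(x)|\le\mu-\theta$. Then $\|F(x)\|\le(1+\tau^{-1})\chi(x)/\theta$.*

*Proof.* (i) The inclusion is (1.3). The estimate is the subgradient inequality at $u$, evaluated at $x$.

(ii) The upper bound follows from $h(x+d)-h(x)\ge\xi^Td$. For the lower bound, take $d=(u-x)/\max\{1,\|u-x\|\}$ in (1.2), and use (i) and the convexity of $h$.

(iii) Let $J=\{i:|x_i|\ge\theta\}$ and $p=(g_i(x)+\mu\operatorname{sign}x_i)_{i\in J}$. A step of length $\theta$ along $-p$ crosses no kink, so $\chi(x)\ge\theta\|p\|$. The step $-x_{J^c}/\max\{1,\|x_{J^c}\|\}$ in the remaining coordinates gives $\chi(x)\ge\theta\min\{1,\|x_{J^c}\|\}$, and hence $\|x_{J^c}\|\le\chi(x)/\theta$. Finally, the projection formula gives $|F_i(x)|\le|p_i|$ for $i\in J$ and $|F_i(x)|\le|x_i|/\tau$ otherwise. ∎

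Thus $\chi$ controls $\|F\|$ linearly when strict complementarity holds with a margin.

## 3. A Globalized Semismooth Newton Method

Let $\Omega\subset\mathbb R^n$ be open and convex, and set $\phi=+\infty$ outside $\Omega$. The following conditions are in force in sections 3 and 4.

**Assumption.**

- **(B1)** The function $f$ belongs to $C^2(\Omega)$.
- **(B2)** The iterates $x^k$ stay in a set $\Omega_0\subset\Omega$ on which $\phi$ is bounded below. For some $r\in(0,1]$, all closed balls of radius $r$ with center in $\Omega_0$ lie in $\Omega$.
- **(C)** There is $L>0$ with $\|H(x)\|\le L$ on $\Omega$.

Condition (B2) holds if the iterates stay in a compact subset of $\Omega$, which is the assumption of [13] in the nonconvex case. It holds with $r=1$ if $\Omega=\mathbb R^n$ and $\phi$ is bounded below. Under the assumptions (A1)–(A3) of [13] for convex $f$, all level sets are compact [13, Lemma 3.1(i)]. Our iterates remain in a level set by (4.1) below, so this case is covered too.

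### 3.1. The shrinkage step

Fix $\beta,\gamma\in(0,1)$. The *Armijo point* of $x$ is $x-t\tau F(x)$, where $t$ is the largest element of $\{1,\beta,\beta^2,\dots\}$ such that

$$\phi(x-t\tau F(x))\le\phi(x)-\gamma t\tau\|F(x)\|^2. \tag{3.1}$$

This is a slight variant of the step in [13, section 3.1].

**Lemma 3.1.** *If $x\in\Omega_0$ and $F(x)\ne0$, then*
$$t\ge\beta\min\Big\{1,\ \frac{2(1-\gamma)}{\tau L},\ \frac{r}{\tau\|F(x)\|}\Big\}.$$

*Proof.* For $t\le1$ with $t\tau\|F(x)\|\le r$, Lemma 2.1(i), the convexity of $h$ and (C) give
$$\phi(x-t\tau F(x))-\phi(x)\le-t\tau(1-Lt\tau/2)\|F(x)\|^2.$$
So (3.1) holds for all $t$ up to the displayed minimum. ∎

### 3.2. Inertial shrinkage on the quadratic model

In this subsection we fix $x\in\Omega$ with $F(x)\neq0$ and parameters $\sigma\ge\ell>0$. We abbreviate $H=H(x)$ and define

$$\psi(y):=g(x)^T(y-x)+h(y)-h(x),\qquad q(y):=\psi(y)+\tfrac12(y-x)^TH(y-x).$$

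The function $\psi$ is convex, and $q$ models $\phi-\phi(x)$. The parameter $\ell$ estimates $L$, while $\sigma$ plays the role of a Lipschitz constant of the Hessian.

**Algorithm 1: Inertial shrinkage.** Set $y^0=x$ and $v^0=0$. For $i=1,2,\dots$:

1. Compute
$$y^i=S_{\mu/\ell}\big(y^{i-1}+v^{i-1}-\ell^{-1}[g(x)+H(y^{i-1}-x)]\big),$$
and set $v^i=y^i-y^{i-1}$ and $V_i=\max_{j\le i}\|v^j\|$.
2. If $\|Hv^i\|>\ell\|v^i\|$, set $T=i$ and stop (*curvature exit*).
3. If $\sigma i^3V_i\ge\ell$, set $T=i$ and stop (*regular exit*).

Each step needs one shrinkage operation and the single product $Hv^i$, because $H(y^i-x)$ can be accumulated. Let $\hat y$ be a point of smallest $q$-value among $y^0,\dots,y^T$. By (1.3),

$$p^i:=\ell(v^{i-1}-v^i)-H(y^{i-1}-x)\in\partial\psi(y^i),\qquad 1\le i\le T. \tag{3.2}$$

**Lemma 3.2.** *We have $V_1=\ell^{-1}\|F_{1/\ell}(x)\|>0$, and Algorithm 1 stops with $T\le1+V_1^{-1/3}$. Moreover, $V_i\le4V_{i-1}$ for $2\le i\le T$. After a regular exit,*
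$$q(\hat y)\le-\tfrac{\ell}{4}V_T^2.$$

*Proof.* The formula for $V_1$ follows from $v^0=0$. If the algorithm continues after step $i$, then $i^3V_1<\ell/\sigma\le1$, which bounds $T$.

For $2\le i\le T$, nonexpansiveness and the test in step 2 give
$$\|v^i\|\le\|2v^{i-1}-v^{i-2}-\ell^{-1}Hv^{i-1}\|\le4V_{i-1}.$$

For the last claim, put $y^{-1}=x$ and $d^i=y^i-x$. Since $y^i-y^{i-2}=v^i+v^{i-1}$, the inclusion (3.2) yields
$$\psi(y^i)-\psi(y^{i-2})\le(p^i)^T(y^i-y^{i-2})=\ell\big(\|v^{i-1}\|^2-\|v^i\|^2\big)-(d^{i-1})^TH(d^i-d^{i-2}).$$
This says that
$$E_i:=\psi(y^i)+\psi(y^{i-1})+(d^i)^THd^{i-1}+\ell\|v^i\|^2$$
satisfies $E_i\le E_{i-1}$. Hence $E_i\le E_0=0$. After a regular exit, $\|Hv^i\|\le\ell\|v^i\|$ for all $i\le T$, and therefore
$$0\ge E_i=q(y^i)+q(y^{i-1})-\tfrac12(v^i)^THv^i+\ell\|v^i\|^2\ge2q(\hat y)+\tfrac\ell2\|v^i\|^2.$$
Choose $i$ with $\|v^i\|=V_T$. ∎

After a regular exit with $T\ge3$, we define

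$$N:=T-1,\qquad R:=\frac{\ell}{\sigma N^2},\qquad \kappa:=\sigma R^2=\frac{\ell R}{N^2},\qquad \bar x:=\frac1{N-1}\sum_{i=1}^{N-1}y^i. \tag{3.3}$$

We denote the Taylor error of the gradient by
$$e(x,y):=\|g(y)-g(x)-H(x)(y-x)\|,$$
with $e(x,y)=\infty$ if $y\notin\Omega$. The next lemma is the key estimate.

**Lemma 3.3.** *After a regular exit with $T\ge3$,*
$$\|\bar x-x\|\le R,\qquad\|\hat y-x\|\le3R,\qquad q(\hat y)\le-\frac{\kappa R}{48}. \tag{3.4}$$
*If $\bar x\in\Omega$, then*
$$\chi(\bar x)\le e(x,\bar x)+6\kappa. \tag{3.5}$$

*Proof.* Let $V=V_N$. The algorithm continued after step $N$, so $V<R/N$ and $\|Hv^i\|\le\ell V$ for $i\le N$. Thus $\|y^i-x\|\le R$ for $i\le N$. Lemma 3.2 and $N\ge2$ give $\|y^T-x\|\le(N+4)V\le3R$.

Since $T\le3N/2$, the exit test gives $V_T\ge\frac8{27}R/N$. By Lemma 3.2, $q(\hat y)\le-\frac{16}{729}\kappa R$. This proves (3.4).

For $1\le i,j\le N$, formula (3.2) shows
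$$\|p^i\|\le(N+1)\ell V,\qquad\|y^i-y^j\|\le(N-1)V.$$
The product of these two bounds is at most $\ell R^2\le\kappa$. Consequently,
$$\psi(y^j)-\psi(y^i)\le(p^j)^T(y^j-y^i)\le\kappa.$$
Averaging over $j=1,\dots,N-1$ and using convexity, we get $\psi(\bar x)\le\psi(y^i)+\kappa$. The same two bounds give $|(p^i)^T(\bar x-y^i)|\le\kappa$. For every $d$, it follows that
$$\psi(\bar x+d)\ge\psi(y^i)+(p^i)^T(\bar x+d-y^i)\ge\psi(\bar x)+(p^i)^Td-2\kappa. \tag{3.6}$$

By (3.2), the mean of $p^2,\dots,p^N$ is
$$\bar p=\frac{\ell(v^1-v^N)}{N-1}-H(\bar x-x).$$
The first term has norm at most $2\ell V/(N-1)\le4\kappa$, so $\|g(\bar x)-g(x)+\bar p\|\le e(x,\bar x)+4\kappa$. Averaging (3.6) over $i=2,\dots,N$, we obtain for $\|d\|\le1$
$$
\begin{aligned}
g(\bar x)^Td+h(\bar x+d)-h(\bar x)&=(g(\bar x)-g(x))^Td+\psi(\bar x+d)-\psi(\bar x)\\
&\ge(g(\bar x)-g(x)+\bar p)^Td-2\kappa\\
&\ge-e(x,\bar x)-6\kappa .
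\end{aligned}
$$
This is (3.5). ∎

### 3.3. The full algorithm

We use the Newton matrix of [13]. With $\mathcal A=\mathcal A(x)=\{i:|g_i(x)-x_i/\tau|>\mu\}$ and its complement $\mathcal I$, it is
$$M(x)=\begin{pmatrix}H_{\mathcal{AA}}(x)&H_{\mathcal{AI}}(x)\\0&\tau^{-1}I\end{pmatrix}.$$
The system $M(x)s=-F(x)$ reduces to
$$s_{\mathcal I}=-\tau F_{\mathcal I}(x),\qquad H_{\mathcal{AA}}(x)s_{\mathcal A}=-F_{\mathcal A}(x)-H_{\mathcal{AI}}(x)s_{\mathcal I}. \tag{3.7}$$
We apply the conjugate gradient (CG) method, started at zero, to the second equation. It returns its current iterate early if it has solved the equation or meets a direction of nonpositive curvature.

**Algorithm 2: Semismooth Newton method with inertial shrinkage globalization.** Choose $x^0\in\Omega$, a tolerance $\varepsilon\ge0$, and parameters $\tau,\alpha,\ell_0>0$ and $\beta,\gamma,\eta\in(0,1)$. Set $\ell=\sigma=\ell_0$. For $k=0,1,\dots$:

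1. Set $\rho_k=\min_{j\le k}\|F(x^j)\|$ and $u=x^k-\tau F(x^k)$. If $u\in\Omega$ and $\|F(x^k)+g(u)-g(x^k)\|\le\varepsilon$, return $u$.
2. Compute $s^k$ from (3.7) with $b_k=1+\lceil\log^2(\rho_0/\rho_k)\rceil$ CG steps. If
$$\phi(x^k+s^k)\le\phi(x^k)+\alpha\rho_k\quad\text{and}\quad\|F(x^k+s^k)\|\le\eta\rho_k, \tag{3.8}$$
set $x^{k+1}=x^k+s^k$ and begin the next iteration.
3. Run Algorithm 1 at $x^k$. After a curvature exit, double $\ell$, then set $\sigma:=\max\{\sigma,\ell\}$ and go to step 5. After a regular exit with $T\le2$, call the iteration *short* and go to step 5.
4. Form the quantities (3.3). If $e(x^k,\bar x)+6\kappa\le\varepsilon$, return $\bar x$. If
$$e(x^k,\bar x)\le\kappa\quad\text{and}\quad\phi(\hat y)\le\phi(x^k)-\kappa R/96, \tag{3.9}$$
call the iteration *successful*. Otherwise call it *unsuccessful* and double $\sigma$.
5. Let $x^{k+1}$ be the Armijo point of $x^k$. If the iteration is successful and $\hat y$ has a smaller $\phi$-value, take $x^{k+1}=\hat y$ instead.

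The test (3.8) is modeled on the growth condition (3.17) of [13], and no filter is needed. The tolerance affects only the decision to stop.

Any returned point satisfies $\chi\le\varepsilon$, by Lemma 2.1(i)–(ii) in step 1 and by (3.5) in step 4. It need not be one of the iterates. If $F(x^k)=0$, the algorithm stops in step 1, so the later steps are well defined.

Let $\mathcal K_N$ be the set of iterations in which (3.8) holds, and let $\mathcal K_S$ be the set of those that reach step 5.

## 4. Convergence Analysis

In sections 4.1 and 4.2, the letters $c,C>0$ and the constants in $O(\cdot)$ depend only on $\tau,\alpha,\ell_0,\beta,\gamma,\eta$ and on upper bounds for
$$L,\qquad 1/r,\qquad \rho_0,\qquad \phi(x^0)-\inf\nolimits_{\Omega_0}\phi .$$
There is no further dependence on $n$ or $\mu$. The values of $c$ and $C$ may change from line to line.

### 4.1. Global convergence

Each iteration in $\mathcal K_N$ increases $\phi$ by at most $\alpha\rho_k$ and gives $\rho_{k+1}\le\eta\rho_k$. Iterations in $\mathcal K_S$ decrease $\phi$. Hence, without using (B2),
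$$\sum_{k\in\mathcal K_N}\alpha\rho_k\le\frac{\alpha\rho_0}{1-\eta},\qquad \phi(x^k)\le\phi(x^0)+\frac{\alpha\rho_0}{1-\eta}. \tag{4.1}$$

**Lemma 4.1.** *Let $D_k=\phi(x^k)-\phi(x^{k+1})$. Then*
$$\sum_{k\in\mathcal K_S}D_k\le C,\qquad D_k\ge c\|F(x^k)\|^2\quad(k\in\mathcal K_S).$$
*Each iteration uses $O(1)$ evaluations of $f$ and $g$.*

*Proof.* The first bound follows from (4.1) and (B2) by telescoping. For $k\in\mathcal K_S$, Lemma 3.1 gives $D_k\ge c\min\{\|F(x^k)\|^2,\|F(x^k)\|\}$. Since $D_k\le C$, we get $\|F(x^k)\|\le C$. By Lemma 3.1 again, the Armijo step sizes are at least $c$. This proves the second bound and limits the number of backtracking steps. All other steps use a fixed number of evaluations. ∎

**Theorem 4.2.** *Let (B1), (B2) and (C) hold, and let $\varepsilon=0$. Then Algorithm 2 either returns a stationary point or generates a sequence with $F(x^k)\to0$. In the second case every accumulation point is stationary, and $\rho_k\le\delta$ holds after $O(\delta^{-2})$ iterations for each $\delta\in(0,1]$.*

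*Proof.* Suppose that the algorithm does not stop. We first show that
$$\|x^{k+1}-x^k\|\le C\big(D_k^{1/2}+D_k^{1/3}\big)\qquad(k\in\mathcal K_S). \tag{4.2}$$
An Armijo step has length at most $\tau\|F(x^k)\|\le CD_k^{1/2}$. A step to $\hat y$ has length at most $3R$, and $\ell_0R^3\le\kappa R\le96D_k$ by (3.9). This proves (4.2).

By Lemma 4.1, both $D_k$ and $F(x^k)$ tend to zero along $\mathcal K_S$, if this set is infinite. The map $F$ is Lipschitz continuous on $\Omega$ by (C), so (4.2) gives $F(x^{k+1})\to0$ along $\mathcal K_S$. If $k$ is the $j$th element of $\mathcal K_N$, then $\|F(x^{k+1})\|\le\eta^j\rho_0$. Hence $F(x^k)\to0$. Accumulation points lie in $\Omega$ by (B2), and they are zeros of $F$.

Finally, $\rho_k>\delta$ holds for $O(\delta^{-2})$ indices in $\mathcal K_S$ by Lemma 4.1, and for $O(\log(2/\delta))$ indices in $\mathcal K_N$. ∎

### 4.2. Worst-case complexity

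To treat all degrees of smoothness together, we use a device from Nesterov's universal methods [15]. For $\delta>0$, let $\Lambda(\delta)$ be the smallest nonnegative number such that
$$e(x,y)\le\Lambda(\delta)\|y-x\|^2+\delta\qquad\text{for all }x\in\Omega_0,\ \|y-x\|\le r. \tag{4.3}$$
Since $e(x,y)\le2L\|y-x\|$, we always have $\Lambda(\delta)\le L^2/\delta$. For $0<\varepsilon\le1$, put
$$A_\varepsilon:=1+\Lambda(\varepsilon/5000).$$

**Lemma 4.3.** *Let $0<\varepsilon\le1$. Throughout Algorithm 2,*
$$\ell\le\bar\ell:=\max\{\ell_0,2L\},\qquad\sigma\le CA_\varepsilon.$$

*Proof.* A curvature exit requires $\ell<L$, which gives the first bound. Let $\delta=\varepsilon/5000$ and $\Lambda=\Lambda(\delta)$. For the second bound, it suffices to show that no iteration with
$$\sigma\ge\max\{2000\Lambda,\ \bar\ell/r\}$$
is unsuccessful.

Consider such an iteration that reaches step 4 and does not stop there. We have $3R\le3\ell/(4\sigma)\le r$, so (4.3) applies to $\bar x$ and along the segment from $x^k$ to $\hat y$. In particular,
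$$e(x^k,\bar x)\le\Lambda R^2+\delta\le\kappa/2000+\varepsilon/5000.$$
Since $\varepsilon<e(x^k,\bar x)+6\kappa$, it follows that $\varepsilon<7\kappa$, and then that $e(x^k,\bar x)\le\kappa$.

Integrating (4.3) along the segment and using (3.4), we obtain
$$
\begin{aligned}
\phi(\hat y)-\phi(x^k)&\le q(\hat y)+\tfrac13\Lambda(3R)^3+3\delta R\\
&\le\Big(-\frac1{48}+\frac9{2000}+\frac{21}{5000}\Big)\kappa R\le-\frac{\kappa R}{96}.
\end{aligned}
$$
Thus (3.9) holds. ∎

**Theorem 4.4.** *Let (B1), (B2) and (C) hold, and let $0<\varepsilon\le1$. Algorithm 2 returns a point with $\chi\le\varepsilon$ after*
$$O\big(A_\varepsilon^{1/2}\varepsilon^{-3/2}\big)$$
*iterations. All calls of Algorithm 1 together take*
$$O\big(A_\varepsilon^{1/4}\varepsilon^{-7/4}\big)$$
*steps. Each Newton trial step takes $O(\log^2(2/\varepsilon))$ Hessian-vector products.*

*Proof.* Write $A=A_\varepsilon$. If $\tau\|F(x^k)\|\le r$, then $u\in\Omega$, and the quantity tested in step 1 is at most $(1+\tau L)\|F(x^k)\|$. Every iteration that continues beyond step 1 therefore satisfies
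$$\|F(x^k)\|\ge\rho_k\ge c\varepsilon. \tag{4.4}$$
This gives the bound on $b_k$, and it shows that $|\mathcal K_N|=O(\log(2/\varepsilon))$. By (2.1) and Lemmas 3.2 and 4.3, it also gives $V_1\ge c\varepsilon$ and $T=O(\varepsilon^{-1/3})$ in every call of Algorithm 1. We distinguish three cases for these calls.

*Case 1: curvature exits, unsuccessful iterations, and a final iteration that stops in step 4.* Apart from the final one, each such iteration doubles $\ell$ or $\sigma$. By Lemma 4.3 there are $O(1+\log A)$ of them. Together they take $O((1+\log A)\varepsilon^{-1/3})$ inner steps. Both numbers are within the asserted bounds.

*Case 2: successful iterations.* Here $\varepsilon<e(x^k,\bar x)+6\kappa\le7\kappa$. By (3.3),
$$R=(\kappa/\sigma)^{1/2},\qquad T\le2N=2\ell^{1/2}(\sigma\kappa)^{-1/4}.$$
Hence (3.9) yields
$$D_k\ge\frac{\kappa^{3/2}}{96\,\sigma^{1/2}},\qquad\frac{D_k}{T}\ge\frac{\kappa^{7/4}}{192\,\ell^{1/2}\sigma^{1/4}}.$$
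With Lemma 4.3 we conclude that
$$D_k\ge cA^{-1/2}\varepsilon^{3/2},\qquad D_k\ge c\,T A^{-1/4}\varepsilon^{7/4}. \tag{4.5}$$

*Case 3: short iterations.* The exit test and Lemma 3.2 give $\ell\le8\sigma V_T\le32\sigma V_1$. By (2.1), $V_1\le\max\{\tau,1/\ell_0\}\|F(x^k)\|$. Thus $\|F(x^k)\|\ge c/A$. Together with (4.4) and Lemma 4.1, this shows
$$D_k\ge c\max\{A^{-1},\varepsilon\}^2.$$
Since $T\le2$, both inequalities in (4.5) hold again.

We now sum (4.5) over all iterations in Cases 2 and 3. Since $\sum_{\mathcal K_S}D_k\le C$, there are $O(A^{1/2}\varepsilon^{-3/2})$ such iterations, and their values of $T$ sum to $O(A^{1/4}\varepsilon^{-7/4})$. In particular, the algorithm stops. ∎

**Corollary 4.5.** *In addition, suppose that $\|H(y)-H(x)\|\le L_H\|y-x\|^\nu$ on $\Omega$, where $0<\nu\le1$ and $L_H>0$. Then Algorithm 2 returns a point with $\chi\le\varepsilon$ after*
$$O\big(\varepsilon^{-\frac{2+\nu}{1+\nu}}\big)\ \text{ iterations and evaluations of }f\text{ and }g,$$
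*and*
$$O\big(\varepsilon^{-\frac{4+3\nu}{2+2\nu}}\big)\ \text{ Hessian-vector products and shrinkage operations.}$$
*The constants now also depend on $L_H$ and $\nu$. For $\nu=1$, the bounds are $O(\varepsilon^{-3/2})$ and $O(\varepsilon^{-7/4})$.*

*Proof.* With $t=\|y-x\|$, we have $e(x,y)\le L_Ht^{1+\nu}$. This is at most $\delta$ if $t\le t_\delta:=(\delta/L_H)^{1/(1+\nu)}$, and at most $L_Ht_\delta^{\nu-1}t^2$ otherwise. Hence $A_\varepsilon=O(\varepsilon^{-(1-\nu)/(1+\nu)})$.

Now apply Theorem 4.4 and Lemma 4.1. The CG steps are absorbed in the second bound because $\frac{2+\nu}{1+\nu}<\frac{4+3\nu}{2+2\nu}$. ∎

The remaining arithmetic is $O(n)$ per counted operation. The algorithm uses none of the constants $L$, $L_H$, $\nu$ and $r$.

**Remark 4.6.** Lemma 2.1(i)–(ii), inequality (2.1) and the proofs from section 3.1 up to this point use only the convexity of $h$ and the properties of its proximal map. They use nothing about $s^k$ except (3.8) and its cost. Theorems 4.2 and 4.4 and Corollary 4.5 therefore hold for every proper closed convex $h$, with $x^0\in\Omega\cap\operatorname{dom}h$, with proximal steps in place of shrinkage, and with, for example, $s^k=0$. This covers convex constraints. It also covers $h=0$, for which the evaluation exponent $3/2$ is optimal [3].

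### 4.3. Fast local convergence

In this subsection, constants may depend on the problem. We use the second order condition of [13].

**Assumption.**

- **(D)** The sequence $(x^k)$ has an accumulation point $x^*$ at which $H_{\mathcal A_*\mathcal A_*}(x^*)$ is positive definite, where $\mathcal A_*=\{i:|g_i(x^*)|=\mu\}$.

For a stationary point with this property, the following facts are shown in [13, section 3.3, Lemmas 4.6 and 4.7, Appendix A.2]. The point $x^*$ is a strict local minimizer and an isolated stationary point. For $x$ near $x^*$, we have $\mathcal A(x)\subset\mathcal A_*$, and $M(x)^{-1}$ exists and is uniformly bounded. Moreover,
$$F(x)-M(x)(x-x^*)=o(\|x-x^*\|). \tag{4.6}$$
The remainder is $O(\|x-x^*\|^2)$ if $H$ is Lipschitz continuous near $x^*$.

**Theorem 4.7.** *Let (B1), (B2) and (C) hold, and let Algorithm 2 with $\varepsilon=0$ generate an infinite sequence satisfying (D). Then:*

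*(i) The whole sequence converges to $x^*$.*

*(ii) All sufficiently large $k$ belong to $\mathcal K_N$, and the convergence is q-superlinear.*

*(iii) If $H$ is Lipschitz continuous near $x^*$, the convergence is q-quadratic.*

*Proof.* We adapt the argument of [13, Theorem 4.8] to truncated CG steps. By Theorem 4.2, $x^*$ is stationary and $\rho_k\to0$.

Near $x^*$, the spectra of the matrices $H_{\mathcal{AA}}(x)$ lie in a fixed interval $[\lambda,L]$ with $\lambda>0$. The standard CG estimate gives $\vartheta\in(0,1)$ such that, for $x^k$ near $x^*$,
$$\|M(x^k)s^k+F(x^k)\|\le C\vartheta^{b_k}\|F(x^k)\|\le C\|F(x^k)\|^2.$$
Here we used $\vartheta^{b_k}=O(\rho_k)$, which follows from the definition of $b_k$. With (4.6) and the bound on $M(x^k)^{-1}$, we obtain, along any subsequence converging to $x^*$,
$$\|x^k-x^*\|\le C\|F(x^k)\|,\qquad\|x^k+s^k-x^*\|=o(\|x^k-x^*\|). \tag{4.7}$$

(i) Every accumulation point is stationary, so $x^*$ is an isolated accumulation point. By (4.2) and (4.7), $x^{k+1}-x^k\to0$ along every subsequence that converges to $x^*$. These two properties imply $x^k\to x^*$ [14, Lemma 4.10].

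(ii) Since $0<\|F(x^k)\|\to0$, infinitely many $k$ satisfy $\|F(x^k)\|=\rho_k$. For these indices, (4.7), the local minimality of $x^*$ and the local Lipschitz continuity of $F$ and $\phi$ give
$$\|F(x^k+s^k)\|=o(\rho_k),\qquad\phi(x^k+s^k)-\phi(x^k)\le\phi(x^k+s^k)-\phi(x^*)=o(\rho_k).$$
So (3.8) holds at every sufficiently large index of this kind. In that event $\|F(x^{k+1})\|=\rho_{k+1}$ as well. By induction, all later iterations belong to $\mathcal K_N$, and (4.7) gives the rate.

(iii) In this case the remainder in (4.7) is $O(\|x^k-x^*\|^2)$. ∎

## 5. A Lower Bound for the Fixed Point Residual

By Lemma 2.1(iii), the point returned by Algorithm 2 has $\|F\|=O(\varepsilon/\theta)$ if it satisfies strict complementarity with a margin $\theta\in(\varepsilon,1]$. We now show that the operation count in Corollary 4.5 does not carry over to $\|F\|$ in general. The construction uses the chain principle of [3], with the kinks of $h$ forming the links.

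Call a sequence $z^0,z^1,\dots$ a *shrinkage–Newton sequence* if each $z^{j+1}$ arises from points $x,x',x''$ in the affine hull of $z^0,\dots,z^j$ in one of two ways:

- $z^{j+1}=S_{t\mu}\big(x''-t[g(x)+H(x)(x'-x)]\big)$ for some $t>0$.
- $z^{j+1}=x+s$, where $s$ solves (3.7) or is obtained from it by CG steps started at zero. Any $\tau>0$ is allowed, and $H_{\mathcal{AA}}$ may be replaced by $H_{\mathcal{AA}}+\lambda I$ with $\lambda\ge0$.

Line searches and averaging stay in the affine hull. The definition therefore covers both Algorithm 2 and the algorithm of [13].

**Theorem 5.1.** *Let $0<\varepsilon\le1/16$, $m=\lfloor1/(256\varepsilon^2)\rfloor$, $n=2m$ and $\mu=2$. There are $f\in C^2(\mathbb R^n)$ and $z^0\in\mathbb R^n$ with the following properties.*

*(i) $\|H\|\le26$, $H$ is Lipschitz continuous with constant $8$, $\phi$ is coercive, $\phi(z^0)-\inf\phi\le1$, and $\|F_1(z^0)\|\le1$.*

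*(ii) For every shrinkage–Newton sequence starting at $z^0$, all points $x$ in the affine hull of $z^0,\dots,z^{m-1}$ satisfy $\|F_1(x)\|>\varepsilon$.*

*Here $F_1$ denotes the residual $F_t$ with $t=1$.*

*Proof.* Let $w\in C^2(\mathbb R)$ vanish on $[0,\infty)$ and satisfy $w''(t)=8\min\{1,-t\}$ for $t<0$. For $s\ge0$,
$$w'(-s)\le-\max\{0,8s-4\},\qquad w(-s)+4s\ge4s^2. \tag{5.1}$$
Write $x=(u,v)\in\mathbb R^m\times\mathbb R^m$. Put $a=8\varepsilon$, $u_0=a$, $u_{m+1}=0$ and $c_i=u_i+v_i-a$. Define
$$P(x)=\sum_{i=1}^m\big[4c_i^2-u_{i-1}u_i+w(u_i)+w(v_i)\big],\qquad f(x)=P(x)-2\sum_{i=1}^m(u_i+v_i).$$
Let $z^0$ have the entries $u_i=0$ and $v_i=a$ for $1\le i\le m$. We have
$$\partial_{u_i}P=8c_i-u_{i-1}-u_{i+1}+w'(u_i),\qquad\partial_{v_i}P=8c_i+w'(v_i).$$
If a coordinate has value $t$ and the corresponding partial derivative of $P$ is $G$, then that component of $F_1$ is the projection of $t$ onto $[G-4,G]$.

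(i) The three types of terms in $P$ contribute at most $16$, $2$ and $8$ to $\|H\|$. Only the diagonal terms $w''$ vary, and they have Lipschitz constant $8$. Also $\phi(z^0)=0$ and $\|F_1(z^0)\|=a\le1$.

With $t^-=\max\{0,-t\}$, we have $\phi=P+4\sum_i(u_i^-+v_i^-)$. Put $B_i=c_i^2+(u_i^-)^2+(v_i^-)^2$. Then $u_i^2\le3(a^2+B_i)$ and $\sum_iu_{i-1}u_i\le a^2/2+\sum_iu_i^2$. By (5.1),
$$\phi(x)\ge-4ma^2+\sum_iB_i\ge-1+\sum_iB_i.$$
This proves the remaining claims in (i).

(ii) Consider the nested affine spaces
$$X_j=\{x:\ u_i=0,\ v_i=a\text{ for all }j<i\le m\}.$$
We claim that $z^j\in X_j$. This holds for $j=0$. Let $x,x',x''\in X_j$ and $i>j+1$. In the coordinates $u_i$ and $v_i$, the gradient $g(x)$ equals $-\mu$, and $H(x)(x'-x)$ vanishes. So a shrinkage step leaves these coordinates at $0$ and $a$.

For a Newton step, both components of $F(x)$ vanish, the coordinate $u_i$ belongs to $\mathcal I$, and $v_i$ belongs to $\mathcal A$. The step in $u_i$ is therefore zero. The equation for $v_i$ in (3.7) is decoupled from the others, with a positive diagonal entry and a zero right-hand side. Exact solutions and CG iterates thus vanish in this coordinate too. The claim follows by induction.

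It remains to show that $u_m=0$ implies $\|F_1(x)\|>\varepsilon$. Suppose otherwise. By the projection formula, every coordinate satisfies
$$G\ge-\varepsilon,\qquad\min\{t,G\}\le\varepsilon,\qquad\max\{t,G-4\}\ge-\varepsilon. \tag{5.2}$$

First, $u_i<a/2$ implies $8c_i\le\varepsilon$. Indeed, if $c_i>0$, then $v_i>a/2>\varepsilon$, and the second inequality in (5.2) applies to $v_i$.

Second, all $u_i$ are at least $-\varepsilon$. Otherwise, let $u_j=-s<-\varepsilon$ be the smallest entry. By (5.1),
$$\partial_{u_j}P\le\varepsilon+2s-\max\{0,8s-4\}\le\varepsilon+1,$$
which violates the third inequality in (5.2).

Finally, since $u_m=0$, there is a first index $i\ge1$ with $u_i<a/2$. For this index,
$$\partial_{u_i}P\le\varepsilon-a/2+\varepsilon=-2\varepsilon,$$
which violates the first inequality in (5.2). ∎

## 6. Conclusions

Adding inertial shrinkage on the quadratic model to a semismooth Newton method preserves the global and fast local convergence established in [13]. Under (B1), (B2), (C) and Lipschitz continuity of the Hessian, it also gives dimension-free bounds of $O(\varepsilon^{-3/2})$ iterations and $O(\varepsilon^{-7/4})$ matrix-free operations for reaching $\chi\le\varepsilon$. For the fixed point residual, shrinkage–Newton sequences need $\Omega(\varepsilon^{-2})$ steps in the worst case over all dimensions. We have not optimized the constants or tested the method numerically.
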